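# What 4DL cannot abbreviate: four-valued connectives and the size of formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logics for inconsistent and incomplete information often agree on Belnap's four values but disagree on the connectives, and on implication above all. Costa's Hybrid Logic 4HL and its dynamic extension 4DL make one particular choice. Once constants for the four values are available, every other truth-functional connective is definable, so the choice does not affect expressive power.

This paper determines how it affects the size of formulas, written as trees. A finite set of additional connectives can be eliminated from 4DL at polynomial cost exactly when its truth tables satisfy two simple conditions. Otherwise the cost is exponential, even if the translation uses tests, iteration and nominals. For strong implication and for the consistency operator, it remains exponential when bi-implication is made primitive.

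For 4HL we compare any two finite sets of additional connectives. The cost of translation is always either polynomial or exponential, and it is decidable which. Unlike the two-valued case, the succinctness classes do not form a chain.

## 1 Introduction

A connective that can be defined from others is usually treated as an abbreviation. In propositional logic this is harmless, since all finite complete bases are equally succinct up to a polynomial [9]. In Modal Logic it is not. Berkholz, Kuske and Schwarz [3] proved that Boolean bases fall into exactly two classes, according to whether they are as succinct as bi-implication, and that the gap between the classes is exponential. Pfau [8] studies the same two-valued question for Modal Logic and CTL by means of games.

With four values there is a real choice of connectives to be made. Sedlár's Belnapian version of Propositional Dynamic Logic (PDL) [11] uses weak implication. The box of Modal Bilattice Logic [10] is built on strong implication. Costa [4] sets both aside, and equips 4HL and 4DL with an implication suited to their four-valued accessibility relations. We ask whether anything is lost by that decision.

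Lower bounds for the basic modal language, such as those in [3,5,6,7], do not answer the question for 4DL, because programs shorten formulas. For instance, $[a\cup b]\cdots[a\cup b]p$ has only exponentially long equivalents without composite programs [7]. Furthermore, a program may take many steps or none, so the position of a subformula no longer tells us where it is evaluated.

The answer comes from viewing a truth value as two bits. A connective may *merge* the two bits of an argument into one, or *split* one bit into two. Neither ability alone produces a gap beyond the two-valued one. Together they produce a new exponential gap, which programs cannot close.

Section 2 introduces these notions and gives the polynomial translations. Section 3 compares all finite sets of connectives over 4HL (Theorem 1). Finally, Section 4 proves the lower bounds for 4DL (Theorem 2).

Three ideas are borrowed. The representation of values as pairs is standard and appears in [4]. The elimination argument of Lemma 2 is that of [3], transferred to four values. Following a pair of separated states down a formula is the usual method of formula-size games [1]. To our knowledge the two classifications are new, as is the lower bound against PDL, including its two-valued case.

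## 2 4DL($\mathcal F$): adding connectives to 4DL

We recall the semantics of [4] in a convenient form. A model has a set of states, relations $R_a^+,R_a^-$ for each atomic action $a$, valuations $V^+,V^-$, and a named state for each nominal. The *value* of $\varphi$ at a state is the pair of bits $(\varphi^1,\varphi^2)$, where $\varphi^1=1$ if $\varphi$ holds and $\varphi^2=1$ if $\neg\varphi$ does not hold. Thus
$$\mathsf t=(1,1),\qquad \mathsf f=(0,0),\qquad \mathsf b=(1,0),\qquad \mathsf n=(0,1).$$
Let $R_a^1=R_a^+$, and let $R_a^2$ be the complement of $R_a^-$. Write $\bar x=1-x$, and let $+$ on bits be addition modulo 2. The clauses of [4] then read as follows.

- The connectives $\bot,\wedge,\vee,\to$, nominals and the operators $@_i$ act classically on each bit. Hence so does ${\sim}\varphi:=\varphi\to\bot$.
- The paraconsistent negation is $\neg(x,y)=(\bar y,\bar x)$. Hence $\sigma:={\sim}\neg$ swaps the bits.
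- Bit $t$ of $\langle\alpha\rangle\varphi$ or $[\alpha]\varphi$ is computed as in classical PDL, from the relations $R_a^t$ and from bit $t$ of $\varphi$ and of the tests in $\alpha$.

Programs are built from atomic actions and tests by sequence, choice and iteration. The logic 4HL is the fragment in which all programs are atomic.

**Definition 1 (Extensions).** A *connective* is a function $g:\mathbf 4^k\to\mathbf 4$. For a finite set $\mathcal F$ of connectives and $L\in\{\mathrm{4HL},\mathrm{4DL}\}$, the language $L(\mathcal F)$ extends $L$ with the constants $\mathsf b,\mathsf n$ and the members of $\mathcal F$.

The *size* of a formula is the number of nodes in its syntax tree. Two formulas are *equivalent* if they hold at the same states of every model. We write $L\preceq L'$ if every formula of $L$ has an equivalent in $L'$ of polynomially bounded size.

Every connective is definable in $\mathrm{4HL}(\emptyset)$. Indeed, $(z\wedge\mathsf b)\vee(\sigma z\wedge\mathsf n)$ has value $(z^1,z^1)$, and substituting $\sigma z$ for $z$ gives $(z^2,z^2)$. Boolean combinations then give $(u,u)$ for any Boolean function $u$ of the input bits. From formulas $U,V$ with values $(u,u),(v,v)$ we obtain $(u,v)$ as $(U\wedge\mathsf b)\vee(V\wedge\mathsf n)$.

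Expanding these definitions turns a formula of size $n$ into one of size $2^{O(n)}$. All lower bounds below are therefore tight up to the constant in the exponent.

**Definition 2 (Types).** Regard the output bits $g^1,g^2$ of a connective as Boolean functions of its input bits.

- $g$ *merges* if some output bit depends on both bits of the same argument.
- $g$ *splits* if both output bits depend on the same input bit.
- $g$ is *unate* if each output bit is, in each input bit, monotone or antitone.

A finite set $\mathcal F$ has *type 3* if some member merges and some member splits. Otherwise it has *type 1* if all its members are unate, and *type 2* if not.

The primitive connectives of 4DL are unate and neither merge nor split.

**Example 1.** The arguments below are $(x,y)$ and $(x',y')$. For the first three connectives and strong implication, see [2].

| Connective | Value | Merges | Splits | Type |
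|---|---|---|---|---|
| consensus | $(x\wedge x',\ y\vee y')$ | no | no | 1 |
| gullibility | $(x\vee x',\ y\wedge y')$ | no | no | 1 |
| weak implication $\supset$ | $(x\to x',\ x\to y')$ | no | yes | 1 |
| glut filter $\gamma$ | $(x\wedge\bar y,\ 0)$ | yes | no | 1 |
| bi-implication $\leftrightarrow$ | $(x\leftrightarrow x',\ y\leftrightarrow y')$ | no | no | 2 |
| strong implication $\Rightarrow$ | $((x\to x')\wedge(y\to y'),\ x\to y')$ | yes | yes | 3 |
| consistency $\circ$ | $(x\to y,\ x\to y)$ | yes | yes | 3 |

### Using an argument only once

**Definition 3 (Realisation).** A *context* over $\mathcal F$ is a propositional formula $\tau(z,\vec y)$ of $\mathrm{4HL}(\mathcal F)$ in which $z$ occurs exactly once. The variables $\vec y$ are its *parameters*. The set $\mathcal F$ *realises* a family $(h_c)_c$ of maps $\mathbf 4\to\mathbf 4$ if there are one context $\tau$ and tuples of values $\pi_c$ such that $h_c=\tau(\cdot,\pi_c)$ for every $c$.

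We write $\mathrm{Sec}(g,j)$ for the family of maps obtained from $g$ by fixing all arguments except the $j$-th.

Substituting one context into another shows that realised families can be composed, index by index. The context $(z\wedge y_1)\vee y_2$ realises the family of all *masks*, that is, of the maps that keep or overwrite with a constant each of the two bits.

Three kinds of family $(h_0,h_1)$ will be needed. Here $\epsilon,\delta_0,\delta_1$ are fixed bits.

| Family | $h_0(x,y)$ | $h_1(x,y)$ |
|---|---|---|
| a *selector* | $(\bar x,0)$ | $(y+\epsilon,0)$ |
| a *router* | $(x+\delta_0,0)$ | $(0,x+\delta_1)$ |
| the *inverter* | $(\bar x,0)$ | $(x,0)$ |

**Lemma 1.** *If some member of $\mathcal F$ merges, splits, or is not unate, then $\mathcal F$ realises a selector, a router, or the inverter, respectively.*

*Proof.* Suppose that $g^t$ depends on bit $s$ of argument $j$. Some assignment to the other input bits makes $g^t$ equal to that bit or to its complement. We impose the assignment with parameters in the other arguments and a mask on argument $j$. A further mask sets the other output bit to 0.

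If $g$ merges, do this for the two values of $s$ and a common $t$. If $g$ splits, do it for the two values of $t$ and a common $s$. If $g$ is not unate, do it for one pair $s,t$ and two assignments with opposite effects. Composing with $\sigma$, ${\sim}$ and a mask where necessary gives the form in the table. ∎

**Lemma 2.** *If $\mathcal G$ realises $\mathrm{Sec}(g,j)$ for every $g\in\mathcal F$ and every $j$, then $L(\mathcal F)\preceq L(\mathcal G)$.*

*Proof.* In a context realising $\mathrm{Sec}(g,j)$, the required parameter values are functions of the other arguments of $g$, and these functions are definable. So $g$ has a definition over $\mathcal G$ in which argument $j$ occurs once. Let $K$ bound the sizes of these definitions.

In a formula of size $n$, replace each occurrence of $g$ by the definition that uses a largest argument once. Every other argument has at most half the size of the subformula being replaced. A node therefore lies in such an argument at most $\log_2 n$ times, and is copied at most $K^{\log_2 n}$ times. The result has size at most $Kn^{1+\log_2K}$. ∎

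A *classical formula* is a formula of two-valued hybrid PDL with atoms $p^t$, actions $a^t$ and arbitrary Boolean connectives. It is evaluated in a four-valued model by reading $p^t$ as bit $t$ of $p$, and $a^t$ as $R_a^t$.

**Lemma 3 (Classical form).** *Let $\mathcal F$ have type 1 or 2, and let $\varphi\in L(\mathcal F)$. The bit $\varphi^1$ is defined by a classical formula of linear size with at most twice as many modal operators as $\varphi$. Its connectives come from a finite set, and are unate if $\mathcal F$ has type 1.*

*Proof.* We define a formula $T_t\varphi$ for $\varphi^t$ by recursion. Put $T_tp=p^t$, $T_ti=i$ and $T_t@_i\psi=@_iT_t\psi$. In a modal formula, replace each action $a$ of the program by $a^t$, and apply $T_t$ to the tests and to the argument. For any connective $g$, let $T_tg(\psi_1,\dots,\psi_k)$ be $g^t$ applied to the formulas $T_s\psi_j$ for just those bits on which $g^t$ depends.

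If nothing merges, a call on an occurrence makes at most one call on each immediate subformula. So each occurrence is translated at most once. If nothing splits, each call $T_s\psi_j$ is made by at most one of the two possible calls on the parent. So each occurrence is translated at most once for each $s$. ∎

**Proposition 1.** *For $L\in\{\mathrm{4HL},\mathrm{4DL}\}$, we have $L(\mathcal F)\preceq L(\mathcal G)$ in each of the following cases:*

- **(a)** *$\mathcal F$ has type 1;*
- **(b)** *$\mathcal F$ has type 2 and $\mathcal G$ realises the inverter;*
- **(c)** *$\mathcal G$ realises $\mathrm{Sec}(g,j)$ for every $g\in\mathcal F$ and every $j$.*

*Moreover, $L(\emptyset)\preceq L$, so the constants can be removed as well.*

*Proof.* Case (c) is Lemma 2. For (a) and (b), we write the formula of Lemma 3 back in four-valued syntax, keeping its value in the first bit.

The atoms $p^1,p^2$ become $p,\sigma p$. A modal formula over actions $a^1$ is copied. One over actions $a^2$ is copied with $\sigma$ placed before it, before its tests and before its argument. A Boolean connective $u$ becomes the connective $(z_1,\dots,z_m)\mapsto(u(z_1^1,\dots,z_m^1),0)$. This translation is linear.

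Fixing all but one argument of such a connective leaves a constant map, $(x,0)$ or $(\bar x,0)$. The inverter followed by masks realises all these maps. If $u$ is unate, the last two do not both arise for the same argument, so masks suffice, possibly preceded by ${\sim}$. Now apply Lemma 2.

If $\mathcal F=\emptyset$, the connectives of $L$ already compute each $u$ in the first bit. This gives the last claim. ∎

## 3 A classification for 4HL

In 4HL, the translations of Proposition 1 are the only polynomial ones. The proof uses the independence of $R^+$ and $R^-$ to control the two bits separately.

In the models of this section and the next, all actions are interpreted as $a$ is, unmentioned variables have value $\mathsf f$, and all nominals name one additional isolated state. Nominals and formulas $@_i\psi$ are then constant on the remaining states, and we replace them by constants. We also rewrite boxes using diamonds and classical negation.

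**Theorem 1.** *Let $\mathcal F,\mathcal G$ be finite sets of connectives. If one of (a)–(c) holds, then $\mathrm{4HL}(\mathcal F)\preceq\mathrm{4HL}(\mathcal G)$. Otherwise there are formulas $\theta_n\in\mathrm{4HL}(\mathcal F)$ of size $O(n)$, all of whose equivalents in $\mathrm{4HL}(\mathcal G)$ have size at least $2^n$. The $\theta_n$ use one action, a fixed finite set of variables and no nominals.*

*Proof.* Assume that (a)–(c) fail. Then $\mathcal F$ realises a family $H=(h_c)_c$ that $\mathcal G$ does not. If $\mathcal F$ has type 3, take a suitable $\mathrm{Sec}(g,j)$. If it has type 2, take the inverter. Repeating maps if necessary, we assume that the indices, which we call *colours*, include 0 and 1.

Replace by 0 every output bit $h_c^t$ that is constantly 1. Masks turn either family into the other, so realisability is unaffected. Say that a family *writes* bit $t$ if some $h_c^t$ is non-constant, and *reads* bit $s$ if some $h_c^t$ depends on it. The family $H$ writes at least one bit, since otherwise masks would realise it.

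**The formulas.** By Lemma 1, $\mathcal F$ realises the following four families. In routers and selectors, every colour other than 0 uses the map $h_1$.

1. $H_1$ is a router if $\mathcal F$ has type 3. Otherwise all its maps are $(x,y)\mapsto(x,0)$.
2. $H_2=H$.
3. $H_3$ is a selector if $H$ writes both bits, which happens only for type 3. Otherwise its maps put the bit written by $H$ in the first position and 0 in the second.
4. All maps of $H_4$ are $(x,y)\mapsto(\bar x,0)$.

Extend the sequence with period four. Then $H_{\ell+1}$ reads only bits that $H_\ell$ writes, and $H_3$ reads all bits that $H_2$ writes. Choose contexts $\tau_\ell$ for these families, also with period four, using disjoint sets of parameters for the four. Put
$$\varphi_0=p,\qquad\varphi_\ell=\langle a\rangle\tau_\ell(\varphi_{\ell-1}),\qquad\theta_n=\varphi_{4n}.$$

**The model.** There are layers $L_0,\dots,L_{4n}$. Each state has a colour $c$, and the parameters are valued there so that $\tau_\ell$ acts as the $c$-th map of $H_\ell$. The layer $L_0$ has two states of each colour. They have no successors, and $p$ has value $(0,0)$ at one and $(1,0)$ at the other. Elsewhere $p$ has value $\mathsf f$.

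Given $L_{\ell-1}$, let $\Gamma_\ell^t$ be the set of its states where bit $t$ of $\tau_\ell(\varphi_{\ell-1})$ is 1. The states of $L_\ell$ are all triples $(c,Z^1,Z^2)$ such that
$$L_{\ell-1}\setminus\Gamma_\ell^t\ \subseteq\ Z^t\ \subseteq\ L_{\ell-1}\qquad(t=1,2).$$
Such a state has colour $c$, and $Z^t$ is its set of $R_a^t$-successors. Thus $\varphi_\ell^t=0$ exactly when $Z^t$ is minimal.

A simultaneous induction on $\ell$ gives three facts. The set $\Gamma_\ell^t$ is non-empty exactly when $H_\ell$ writes $t$. It contains no entire colour class of $L_{\ell-1}$. In each colour class of $L_\ell$, the bits of $\varphi_\ell$ written by $H_\ell$ take all combinations of values.

**Active occurrences.** Let $\psi\in\mathrm{4HL}(\mathcal G)$ be equivalent to $\theta_n$. An occurrence of a diamond formula or variable in $\psi$ has *level* $\ell$ if it lies strictly inside exactly $4n-\ell$ diamonds. For $\ell\ge0$, it is *active* if it is non-constant on some colour class of $L_\ell$. There is an active occurrence of level $4n$, and those of level 0 are occurrences of $p$.

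An active occurrence of level $\ell\geq1$ has the form $D=\langle a\rangle\chi$. Let $Y^t$ be the set of states of $L_{\ell-1}$ where $\chi^t=1$. The bit $D^t$ records whether $Z^t$ meets $Y^t$, so it is non-constant exactly when $\emptyset\ne Y^t\subseteq\Gamma_\ell^t$. In that case $\chi$ is non-constant on a colour class. Hence $D$ contains an active occurrence of level $\ell-1$.

Call $D$ *exact in bit $t$* if $Y^t=\Gamma_\ell^t$. Then $D^t=\varphi_\ell^t$ on $L_\ell$. We use the following observation, for $\ell\ge2$.

> (†) Suppose that $D'$ is the only active occurrence of level $\ell-1$ in $D$, and that $H_{\ell-1}$ writes $s$. Suppose that some $v\in L_{\ell-1}$ has $Z^s$ minimal, and that adding any one $u\in\Gamma_{\ell-1}^s$ to this $Z^s$ changes the value of $\chi$. Then $D'$ is exact in bit $s$.

Indeed, each such addition must change $D'$, and can change only its bit $s$. So the set $Y^s$ of $D'$ contains every $u$ and is included in $\Gamma_{\ell-1}^s$.

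**Doubling.** We claim that an active occurrence $D_4$ of level $4i\geq4$ contains two of level $4i-4$. Otherwise it contains exactly one at each level in between. Call these $D_3,D_2,D_1$, in decreasing order of level.

Since $H_4$ writes only bit 1, the set $Y^1$ of $D_4$ is non-empty and included in $\Gamma_{4i}^1$. Any of its states has $Z^1$ minimal, and enlarging $Z^1$ leads outside $\Gamma_{4i}^1$. By (†), $D_3$ is exact in bit 1.

Now let $k\in\{3,2\}$, suppose that $D_k$ is exact in the bits written by $H_k$, and let $H_k$ read $s$. Choose a colour and a value of the other bit for which flipping bit $s$ changes the output of $H_k$. If the other bit is read, it is written by $H_{k-1}$, so the chosen value is attained. If it is not read, its value is irrelevant. Hence (†) applies, and $D_{k-1}$ is exact in bit $s$. It follows that $D_2$ is exact in the bits that $H$ writes, and $D_1$ in the bits that $H$ reads.

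Write the argument of $D_2$ as $\tau(D_1,\vec y)$, where $\tau$ is a context over $\mathcal G$ and $\vec y$ stands for the other diamonds and variables of level $4i-3$. These are not active, so they have fixed values $\pi_c$ on colour class $c$. For $v\in L_{4i-3}$ of colour $c$, and for $t$ written by $H$, we get
$$\tau(D_1(v),\pi_c)^t=h_c^t(\varphi_{4i-3}(v)).$$
If $H$ does not read a bit $s$, keep $Z^s$ minimal, which fixes $D_1^s$. The remaining bits of $D_1$ agree with those of $\varphi_{4i-3}$ and take all combinations of values. So $\tau$ realises $H$, once it is preceded by a mask that fixes any unread bit and followed by a mask that erases any unwritten bit. This contradicts the choice of $H$.

The claim shows that $p$ occurs at least $2^n$ times in $\psi$. ∎

**Corollary 1.** *It is decidable from the truth tables whether $\mathrm{4HL}(\mathcal F)\preceq\mathrm{4HL}(\mathcal G)$. There are finitely many succinctness classes, and they do not form a chain.*

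*Proof.* Sets of maps $\mathbf 4\to\mathbf 4$ form a finite monoid under setwise composition. Consider the submonoid generated by the sets $\mathrm{Sec}(g,j)$, for $g$ primitive or in $\mathcal G$. Following the path to $z$ in a context shows that $\mathcal G$ realises exactly the families included in an element of this submonoid. So (a)–(c) are decidable. By (c), the submonoid determines the class of $\mathcal G$.

Every context over $\{\Rightarrow\}$ is monotone in $z$ for all parameter values, or antitone for all of them, in the bitwise order. So $\{\Rightarrow\}$ does not realise the inverter, which $\{\leftrightarrow\}$ does realise. Conversely, no map realised by $\{\leftrightarrow\}$ merges, whereas $\mathsf t\Rightarrow(x,y)=(x\wedge y,y)$. Thus (a)–(c) fail in both directions. ∎

## 4 A lower bound for 4DL

The preceding proof assigns each subformula to one layer, and programs make this impossible. We now use a model in which the states of several consecutive steps look alike. A test that singles out one of them will obstruct the passage of information about the others.

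The construction has two versions.

- In **version I**, $\mathcal F$ has type 3. Let $\mathrm{Rt}$ and $\mathrm{Sel}$ be contexts realising a router and a selector, with constants $\delta_0,\delta_1,\epsilon$.
- In **version II**, $\mathcal F$ has type 2. Let $\mathrm{Sel}$ realise the inverter, and let $\mathrm{Rt}$ realise the masks $h_0(x,y)=(x,0)$ and $h_1(x,y)=(0,0)$. Put $\delta_0=\epsilon=0$.

**Definition 4 (The model $\mathsf M_n$).** The *slots* are $A_1,B_1$ of rank 1, $A_2,B_2$ of rank 2, $C$ of rank 3 and $E$ of rank 4. In version II, $B_1$ and $B_2$ are just other names for $A_1$ and $A_2$.

For $1\le i\le n$, the *block* $W_i$ consists of states $(c,e,j)_i$, where $c\in\{0,1\}$ is a colour, $e$ is a slot and $j\in\{-,0,1\}$. Its states of colour $c$ form $W_i^c$, and its states with slot $E$ form $I_i$. The block $W_0=I_0$ has only the six states with slot $E$, and these have no successors. We omit the subscript $i$ when it is clear. Put $X_e(w)=0$ if $w$ has the form $(c,e,-)$, and $X_e(w)=1$ otherwise.

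For $i\ge1$, let $S_i=W_i\cup I_{i-1}$. Each slot $e$ has a *goal* $\Gamma(e)\subseteq S_i$ and two *marks* $m_0(e),m_1(e)\in\Gamma(e)$, as follows. The rows for $B_1,B_2$ are omitted in version II.

| $e$ | $\Gamma(e)$ | Marks |
|---|---|---|
| $A_1$ | $\{v\in I_{i-1}\text{ of colour }0:X_E(v)+\delta_0=1\}$ | arbitrary |
| $B_1$ | $\{v\in I_{i-1}\text{ of colour }1:X_E(v)+\delta_1=1\}$ | arbitrary |
| $A_2$ | $\{(0,A_1,-),(1,A_1,-)\}$ | $m_j=(j,A_1,-)$ |
| $B_2$ | $\{(0,B_1,-),(1,B_1,-)\}$ | $m_j=(j,B_1,-)$ |
| $C$ | $\{(0,A_2,-)\}\cup\{v\in W_i^1:X_{B_2}(v)+\epsilon=1\}$ | $m_0=(0,A_2,-)$; $m_1$ is whichever of $(1,B_2,-)$, $(1,B_2,0)$ is in $\Gamma(C)$ |
| $E$ | $\{(0,C,-),(1,C,-)\}$ | $m_0=m_1=(0,C,-)$ |

The $R$-successors of $(c,e,-)$ are the states in $S_i\setminus\Gamma(e)$. For $j\in\{0,1\}$, those of $(c,e,j)$ are the same states together with $m_j(e)$. We put $R_a^1=R_a^2=R$, so transitions are two-valued.

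The variable $p$ is $\mathsf t$ at the states of $I_0$ with $X_E=1$, and $\mathsf f$ elsewhere. The variable $r$ is $\mathsf t$ on even blocks and $\mathsf f$ on odd ones. The contexts $\mathrm{Rt},\mathrm{Sel}$ have disjoint parameters, valued so that each acts as its map $h_c$ at states of colour $c$.

Let $r_i$ be whichever of $r,{\sim}r$ holds on $W_i$. Put $\theta_0=p$ and
$$\theta_i=\langle a\rangle\Big(r_i\wedge{\sim}\langle a\rangle\Big(r_i\wedge\mathrm{Sel}\big(\langle a\rangle(r_i\wedge{\sim}\langle a\rangle({\sim}r_i\wedge\mathrm{Rt}(\theta_{i-1})))\big)\Big)\Big).$$
As $\theta_{i-1}$ occurs once in $\theta_i$, the size of $\theta_n$ is $O(n)$.

**Lemma 4.** *On $W_i$ we have $\theta_i^1=X_E$.*

*Proof.* Every goal contains a state that belongs to no other goal of its block. So, for $i\ge1$, a state $w\in W_i$ has a successor in $\Gamma(e)$ exactly when $X_e(w)=1$.

We argue by induction on $i$, the case $i=0$ being immediate. From the inside out, the first two diamonds of $\theta_i$ have values $(X_{A_1},X_{B_1})$ and $(X_{A_2},X_{B_2})$ on $W_i$. In version II only their first bits are claimed, and only these are used. The third diamond then has first bit $X_C$, and the fourth has first bit $X_E$. ∎

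Now consider a classical formula evaluated in $\mathsf M_n$. As agreed, we remove nominals, satisfaction operators and boxes. We also replace $\langle\alpha\rangle\psi$ by $\langle\alpha;\psi?\rangle\top$, and call each occurrence of such a formula a *diamond*. None of this increases the number of modal operators.

Represent the program of each diamond by its usual finite automaton with empty transitions, in which **each occurrence of a test labels exactly one transition**. We call the states of this automaton *locations*. For a location $q$, let $\|q\|$ be the set of states of the model from which there is an accepting run starting at $q$. The diamond holds exactly on the set of its initial location. The *opening* of a run is the part before its first action, or the whole run if there is no action.

An *exit pair* of block $i$ is a pair $(c,E,-)_i,(c,E,j)_i$ with $j\in\{0,1\}$. A location $q$ *separates* two states if $\|q\|$ contains exactly one of them. A diamond is *$i$-heavy* if it, or a diamond inside it, has a location that separates an exit pair of block $i$.

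In the next two lemmas we fix $i\ge1$. A formula or set is *uniform* if it is constant on $W_i^0$ and constant on $W_i^1$. All atoms are uniform.

**Lemma 5.** *If a diamond is not $(i-1)$-heavy, then $\|q\|$ is uniform for each of its locations $q$.*

*Proof.* By induction on nesting, the tests of the diamond are uniform. Suppose that $w\in\|q\|$ and $w'\notin\|q\|$ for two states of $W_i$ with the same colour. Choose $q,w,w'$ so that the slot $e$ of $w'$ has least rank.

The opening of an accepting run from $(q,w)$ can also be performed at $w'$. So the run has a first action, leading to some $(q',v)$, and $\|q'\|$ contains no successor of $w'$. Hence
$$v\in\|q'\|\cap S_i\subseteq\Gamma(e).$$

If $e$ has rank 1, then $q'$ separates $v$ from a state of $I_{i-1}$ with the same colour and the opposite value of $X_E$. These form an exit pair of block $i-1$, contrary to the hypothesis.

Otherwise $v\in W_i^c$ for some $c$, and $W_i^c\setminus\Gamma(e)$ contains a state $v'$ whose slot has smaller rank than $e$. If $e=C$ and $c=1$, take one of $(1,B_2,-),(1,B_2,0)$. In all other cases take $(c,A_1,0)$. Now $q',v,v'$ contradict minimality. ∎

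**Lemma 6 (Doubling).** *In version II, assume that all connectives of the classical formula are unate. Then, in either version, every $i$-heavy diamond contains two $(i-1)$-heavy diamonds, neither of which is inside the other.*

*Proof.* We may assume that the diamond $D_1$ in question itself has a location separating an exit pair of block $i$. By Lemma 5, it is $(i-1)$-heavy. Suppose that the $(i-1)$-heavy diamonds in it form a chain $D_1,\dots,D_m$, listed from the outside in.

Heaviness passes to enclosing diamonds. So for $k<m$, one test $\chi_k$ of $D_k$ is a Boolean combination of the single occurrence $D_{k+1}$ and of uniform formulas. All other tests of the $D_k$ are uniform, by Lemma 5.

Let $P_k$ be the set of states that satisfy $\chi_k$ and belong to $\|q\|$, where $q$ is the target of the transition labelled $\chi_k?$. Put $P_m=\emptyset$. Call $k$ a *$(c,e)$-gate* if
$$P_k\cap W_i^c=\{(c,e,-)\}.$$

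In version II, $\chi_k$ is monotone or antitone in $D_{k+1}$. We then put $\mathrm{sg}(1)=1$, and let $\mathrm{sg}(k+1)$ be $\mathrm{sg}(k)$ if $\chi_k$ is monotone and $-\mathrm{sg}(k)$ otherwise.

**Claim 1.** *If a location $q$ of $D_k$ has $\|q\|\cap W_i^c=\{(c,e,-)\}$, then $k$ is a $(c,e)$-gate.*

Take an accepting run from $q$ at $(c,e,-)$. If all tests in its opening were uniform, it could also be started at $(c,e,0)$, which has all the successors of $(c,e,-)$. So the opening crosses $\chi_k?$, and $(c,e,-)\in P_k$. The tests before the first crossing are uniform, so they hold throughout $W_i^c$. Hence $P_k\cap W_i^c\subseteq\|q\|$, which proves the claim.

**Claim 2.** *Let a location $q$ of $D_k$ separate $w=(c,e,-)$ from $w'=(c,e,j)$. There are $l\ge k$ and a location $q'$ of $D_l$ such that:*

1. *$m_j(e)\in\|q'\|\cap S_i\subseteq\Gamma(e)$;*
2. *$l\le h$ for every $(c,e')$-gate $h\geq k$ with $e'\ne e$;*
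3. *in version II, $\mathrm{sg}(l)=\mathrm{sg}(k)$ if and only if $w'\in\|q\|$.*

We use downward induction on $k$. Let $u$ be the one of $w,w'$ that lies in $\|q\|$, and let $u'$ be the other. Take an accepting run from $(q,u)$.

Suppose first that its opening can be performed at $u'$, as is always the case for $k=m$. Then the run has a first action, leading to some $(q',v)$, and $\|q'\|$ contains no successor of $u'$. This forces $u=w'$ and $v=m_j(e)$. All three statements hold with $l=k$.

Otherwise the opening crosses $\chi_k?$, and $\chi_k$ fails at $u'$. Then $u\in P_k$, so $k$ is not a $(c,e')$-gate for any $e'\ne e$. Moreover, $D_{k+1}$ separates $w$ from $w'$. In version II it holds at $u$ if $\chi_k$ is monotone, and at $u'$ otherwise. The induction hypothesis for the initial location of $D_{k+1}$ gives all three statements. This proves the claim.

Applying Claim 2 to the exit pair yields a location $q$ of some $D_k$ with $(0,C,-)\in\|q\|\cap S_i\subseteq\Gamma(E)$. We apply it five more times. In each row below, the last column follows from statement 1, together with Claim 1 where a gate is asserted.

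| Row | From | Pair | To | Outcome |
|---|---|---|---|---|
| 1 | $k,q$ | $(0,C,-),(0,C,0)$ | $k_0,q_0$ | within $W_i^0$, $q_0$ accepts exactly $(0,A_2,-)$; so $k_0$ is a $(0,A_2)$-gate |
| 2 | $k,q$ | $(0,C,-),(0,C,1)$ | $k_1,q_1$ | $q_1$ separates $(1,B_2,-)$ from $(1,B_2,0)$ |
| 3 | $k_1,q_1$ | $(1,B_2,-),(1,B_2,0)$ | $l$ | $l$ is a $(0,B_1)$-gate |
| 4 | $k_0,q_0$ | $(0,A_2,-),(0,A_2,0)$ | $l_0$ | $l_0$ is a $(0,A_1)$-gate |
| 5 | $k_0,q_0$ | $(0,A_2,-),(0,A_2,1)$ | $l_1$ | $l_1$ is a $(1,A_1)$-gate |

Statement 2 now gives, in turn:

- $k_1\le k_0$, from row 2 and the gate $k_0\ge k$;
- $k_0\le l$, from row 1 and the gate $l\ge k_1\ge k$;
- $l_0\le l$, from row 4 and the gate $l\ge k_0$;
- $l_1\le l_0$, from row 5 and the gate $l_0\ge k_0$;
- $l\le l_1$, from row 3 and the gate $l_1\ge k_0\ge k_1$.

Therefore $l=l_0$. In version I, this index is both a $(0,A_1)$-gate and a $(0,B_1)$-gate, which is impossible.

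In version II we use statement 3. Rows 1 and 2 give $\mathrm{sg}(k_0)=\mathrm{sg}(k_1)$. Since $\epsilon=0$, the set $\|q_1\|$ contains $(1,B_2,0)$, so row 3 gives $\mathrm{sg}(l)=\mathrm{sg}(k_1)$. Row 4 gives $\mathrm{sg}(l_0)=-\mathrm{sg}(k_0)$. This again contradicts $l=l_0$. ∎

The main result follows.

**Theorem 2 (Trichotomy).** *Let $\mathcal F,\mathcal G$ be finite sets of connectives, with $\mathcal G$ of type 1 or 2.*

1. *If the type of $\mathcal F$ is at most that of $\mathcal G$, then $\mathrm{4DL}(\mathcal F)\preceq\mathrm{4DL}(\mathcal G)$.*
2. *Otherwise, for each $n\ge1$ there are a formula $\theta_n\in\mathrm{4HL}(\mathcal F)$ of size $O(n)$ and two states of a model such that $\theta_n$ holds at exactly one of them, while every formula of $\mathrm{4DL}(\mathcal G)$ with this property has at least $2^n$ modal operators.*

*In the second case the model has $O(n)$ states and two-valued transitions. The $\theta_n$ use one action, a fixed finite set of variables and no nominals.*

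*Proof.* The first part follows from Proposition 1 and Lemma 1.

For the second, use version I if $\mathcal F$ has type 3. Use version II if $\mathcal F$ has type 2, in which case $\mathcal G$ has type 1. By Lemma 4, $\theta_n$ holds at $(0,E,0)_n$ and not at $(0,E,-)_n$.

Let $\psi\in\mathrm{4DL}(\mathcal G)$ hold at exactly one of these states, and take its classical form from Lemma 3. In version II its connectives are unate. The two states agree on all atoms, so some diamond separates them and is $n$-heavy. By Lemma 6 and induction, an $i$-heavy diamond contains at least $2^{i+1}-1$ diamonds, counting itself. The classical form has at most twice as many modal operators as $\psi$, so $\psi$ has at least $2^n$. ∎

**Corollary 2.** *For finite $\mathcal F$, we have $\mathrm{4DL}(\mathcal F)\preceq\mathrm{4DL}$ exactly when $\mathcal F$ has type 1, and $\mathrm{4DL}(\mathcal F)\preceq\mathrm{4DL}(\{\leftrightarrow\})$ exactly when it has type 1 or 2. Whenever one of these fails, the worst-case size of a translation is $2^{\Theta(n)}$.*

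**Example 2.** Weak implication can be eliminated from 4DL at polynomial cost, and so can the glut filter. The two cannot be eliminated together at that cost, since $\{\supset,\gamma\}$ has type 3.

**Example 3.** In version II we may take $\mathrm{Sel}(z)=z\leftrightarrow y$ and $\mathrm{Rt}(z)=z\wedge{\sim}y$, where $y$ is $\mathsf t$ on colour 1 and $\mathsf f$ on colour 0. These have the required first bits, which are all that Lemma 4 uses. Everything is then two-valued. So eliminating $\leftrightarrow$ from classical modal formulas requires exponential size even when the target is hybrid PDL over $\wedge,\vee$ and negation. This strengthens the separation of [3] for the logic K.

**Example 4.** The box of Modal Bilattice Logic [10] gives $\blacksquare_a\varphi$ at $w$ the infimum, over all $w'$, of $R_a(w,w')\Rightarrow\varphi(w')$. Two such boxes produce the gap of version I without any new connective.

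Take $\mathcal F=\{g\}$ with $g(x,y)=(x\wedge y,y)$, which has type 3. In $\mathsf M_n$, give the action $a$ the value $\mathsf b$ on $R$, and a second action $d$ the value $\mathsf t$ on the identity, with $\mathsf f$ elsewhere. Then $\blacksquare_d$ computes $g$, and ${\sim}\blacksquare_a{\sim}$ computes the original $\langle a\rangle$. So $\theta_n$ can be rewritten with these boxes in size $O(n)$. In a classical formula, the actions $a^2,d^1,d^2$ can be replaced by $\bot?,\top?,\top?$. The lower bound of $2^n$ is therefore unchanged.

## 5 Conclusion

This paper measured how much the languages of [4] can be shortened by adding truth-functional connectives. Section 2 showed that weak implication and the bilattice operations bring at most a polynomial saving. Section 3 compared all finite sets of connectives over 4HL and found no cost strictly between polynomial and exponential. Section 4 showed that in 4DL bi-implication brings one exponential saving, and that strong implication and the consistency operator each bring a saving that bi-implication cannot match.

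The bounds concern equivalent formulas written as trees. They do not apply when subformulas are shared, and they say nothing about the complexity of the consequence problem.

One comparison is left open. When $\mathcal G$ has type 3, conditions (a)–(c) are sufficient for $\mathrm{4DL}(\mathcal F)\preceq\mathrm{4DL}(\mathcal G)$, but we have proved them necessary only for 4HL. It would be interesting to know whether programs identify some of the classes that Theorem 1 separates.
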